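# The Cones of the Goldman–Tucker Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program with a finite optimal value has a strictly complementary pair of optimal solutions. We ask over which proper cones the same holds for every cone-LP that is strictly feasible on both sides, and we

- Characterize these cones by their feasible directions, tangent cones and tangent spaces.
- Prove that such a cone has only countably many faces of dimension two or more. If it has finitely many vertices, then it is either polyhedral or has a smooth and strictly convex base.
- Prove that for semialgebraic cones in dimension $n$ the same dichotomy follows from a much weaker hypothesis: strict complementarity for a dense set of constraint operators with a fixed number $m$ of rows, $2\le m\le n-2$.
- Determine the semialgebraic cones for which, for some $m$, strict complementarity fails on a set of data of codimension one.
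- Construct, in every dimension $n\ge3$, a cone with infinitely many vertices over which strict complementarity always holds.

## 1 Introduction

We study a cone-LP together with its dual,

$$
(P)\quad \begin{array}{rl} Min & \langle c,x\rangle\\ s.t. & x\in K\\ & Ax=b\end{array}
\qquad\qquad
\begin{array}{rl} Max & \langle b,y\rangle\\ s.t. & z\in K^*\\ & A^*y+z=c\end{array}\quad (D)
$$

where

- $X$ is a euclidean space of dimension $n\ge3$, and $A:X\to\mathbb R^m$ is linear and onto.
- $K\subseteq X$ is a *proper* cone: closed, convex, pointed, and with nonempty interior.
- $K^*$ is its dual. Neither cone is assumed to be facially exposed.

An instance $(A,b,c)$ is *regular* if both (P) and (D) satisfy the Slater condition.

Pataki [11] carried the LP theory of faces, nondegeneracy and strict complementarity over to this setting. One LP theorem is left behind in his account: the existence of a strictly complementary optimal pair, due to Goldman and Tucker [8]. It fails over the semidefinite cone. In [11] it must therefore be assumed, both to derive nondegeneracy from uniqueness and to obtain the sharpest boundary structure relations.

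For which cones is this assumption automatic? We call $K$ a *Goldman–Tucker cone* if every regular instance over $K$ has a strictly complementary optimal pair. Polyhedral cones qualify. So do *round* cones, those with a smooth and strictly convex base, such as the $p$-cones with $1<p<\infty$. These two classes are opposite extremes: in the language of [11], the residual subspaces of their nontrivial faces have dimension $0$ and $n-2$, respectively. One might expect many examples between them. We prove the following.

(1) $K$ is a Goldman–Tucker cone iff it is facially exposed and, at each of its points, every direction in the tangent cone is feasible or lies in the tangent space.

(2) A Goldman–Tucker cone has only countably many faces of dimension at least two. It is polyhedral, or round, or has infinitely many vertices, and all three cases occur.

(3) If $K$ is semialgebraic and neither polyhedral nor round, then for every $2\le m\le n-2$ there is a nonempty *open* set of operators $A$, each of which has a regular instance without a strictly complementary pair.

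(4) If $K$ is semialgebraic, such instances have codimension one for some $m$, unless $K$ is polyhedral or almost every pair of nonzero complementary vectors exposes a pair of rays.

Statements (3) and (4) also hold for cones definable in any o-minimal structure. Strict complementarity is known to hold for generic data $(b,c)$. By (3), genericity of $A$ is no substitute.

The proofs rest on one observation. If strict complementarity never fails, then the tangent space of $K$ at a relative boundary point of a proper face lies in the span of that face. Such a face cannot move in a continuous family. Applying this to both $K$ and $K^*$ leaves very little freedom.

Section 2 fixes notation and collects the tools. Subsections 3.1, 3.2 and 3.3 prove (1), (2) and (3), with the example needed for (2) given in subsection 3.4. Section 4 applies the results to familiar cones and to projections of convex bodies. Section 5 proves (4), and Section 6 discusses earlier work.

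## 2 Preliminaries

**Faces** We write $\operatorname{ri}$, $\operatorname{rb}$ and $\operatorname{lin}$ for relative interior, relative boundary and linear span. The complementary face of a face $F$ of $K$ is $F^\triangle=K^*\cap F^\perp$, and similarly for faces of $K^*$. For $x\in K$ and $z\in K^*$ we abbreviate

$$x^\triangle=K^*\cap x^\perp,\qquad z^\triangle=K\cap z^\perp .$$

A face is *wide* if it is exposed, differs from the whole cone, and has dimension at least 2. Thus $K$ is round iff neither $K$ nor $K^*$ has a wide face. We will often use that a closed pointed convex cone of dimension at least 2 is generated by its relative boundary.

**Feasible directions and tangent spaces** For $x\in K$, the cone of feasible directions, its closure (the tangent cone), and the lineality space of the closure (the tangent space) are

$$\operatorname{dir}(x,K)=K+\mathbb Rx,\qquad \operatorname{tcone}(x,K)=(x^\triangle)^*,\qquad \tan(x,K)=(x^\triangle)^\perp. \tag{2.1}$$

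See [11, Lemma 2.7]. The last two formulas follow from the first by taking duals, so they hold for every closed convex cone.

If $x\neq0$ and $\tan(x,K)=\mathbb Rx$, the ray through $x$ is a *vertex* of $K$. A nonzero point $x$ of a face $H$ is *pinned to* $H$ if

$$\tan(x,K)\subsetneq\operatorname{lin}H,\qquad\text{equivalently}\qquad H^\perp\subsetneq\operatorname{lin}x^\triangle .$$

In that case $x^\triangle\supsetneq H^\triangle$.

**Proposition 2.1** ([2]; see [16, Theorem 2.2.5]) *For $r<n$, the set of $x\in K$ with $\dim\tan(x,K)\le r$ is covered by countably many compact sets of finite $r$-dimensional Hausdorff measure.* □

**Proposition 2.2** *Let $P\subseteq K$ be the cone generated by nonzero vectors $x^1,\dots,x^k$, $k\ge1$. If $K\subseteq P+\mathbb Rx^i$ for all $i$, then $K=P$.*

**Proof** Let $u\in P^*$ and $e\in\operatorname{int}K^*$. For the largest $\lambda\geq 0$ with $u-\lambda e\in P^*$, this vector is orthogonal to some $x^i$. Hence it lies in $K^*$, and so does $u$. □

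**Complementary pairs** A *pair* is an $(x,z)\in K\times K^*$ with $\langle x,z\rangle=0$. It is *nontrivial* if $x\ne0$ and $z\neq0$. We identify a dual solution with its slack $z$.

A regular instance has optimal solutions on both sides and no duality gap. It can therefore be described by an optimal pair $(x,z)$ and the subspace $L=\mathcal N(A)$. Conversely, any pair and subspace define an instance through $b=Ax$, $c=z$, which we call the instance $(x,z,L)$. Exchanging $(K,x,L)$ with $(K^*,z,L^\perp)$ exchanges primal and dual.

**Proposition 2.3** *For the instance $(x,z,L)$ the following hold.*

*(i) $Opt(P)=(x+L)\cap z^\triangle$ and $Opt(D)=(z+L^\perp)\cap x^\triangle$.*

*(ii) The instance is regular iff $L\cap z^\triangle=\{0\}$ and $L^\perp\cap x^\triangle=\{0\}$.*

**Proof** Statement (i) holds because the duality gap is the inner product of the two solutions. By separation, $x+L$ misses $\operatorname{int}K$ iff some nonzero element of $K^*$ is orthogonal to both $L$ and $x$. This and its dual give (ii). □

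**Tame sets** Fix an o-minimal expansion of the real field, and call its definable sets *tame*. The reader may take "tame" to mean semialgebraic. We use these standard facts [6].

- Sets defined from tame sets by first order formulas are tame.
- A dense tame subset of a Grassmannian contains an open dense set.
- An infinite tame set contains an injective tame curve. In particular, a countable tame set is finite.
- A tame family of nonempty sets has a tame selection, and a tame curve is $C^1$ on some subinterval.
- If all fibers of a tame surjection have dimension $k$, then the dimensions of its domain and range differ by $k$.
- Removing a tame set of dimension at most $n-2$ does not disconnect an open connected subset of $X$.

**Lemma 2.4** *A tame cone has only finitely many faces $H$ whose pinned points span $\operatorname{lin}H$.*

**Proof** A face is determined by its span. If the claim fails, there is an injective tame curve $S(t)=\operatorname{lin}H(t)$ of such spans, all of the same dimension $h$. Select a basis $x^1(t),\dots,x^h(t)$ of $S(t)$ consisting of points pinned to $H(t)$, and pass to an interval on which these curves are $C^1$.

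Each curve stays in $K$, so

$$\dot x^i(t)\in\tan(x^i(t),K)\subseteq S(t).$$

The derivative of $x^1\wedge\dots\wedge x^h$ is therefore a multiple of this wedge product. Hence $S(t)$ is constant, a contradiction. □

## 3 Goldman–Tucker cones: main results

### 3.1 Feasible directions and strict complementarity

Without facial exposedness, strict complementarity has two halves [11, Remark 3.6].

**Definition 3.1** *A pair $(x,z)$ is*

- primal strictly complementary *if $z\in\operatorname{ri}x^\triangle$.*
- dual strictly complementary *if $x\in\operatorname{ri}z^\triangle$.*
- strictly complementary *if it is both.*

If $K$ is facially exposed, the first property implies the second. If $K^*$ is also facially exposed, the three notions agree.

**Theorem 3.2 (Feasible Directions)** *Every regular instance over $K$ has a primal strictly complementary optimal pair if and only if*

$$\operatorname{tcone}(x,K)=\operatorname{dir}(x,K)\cup\tan(x,K)\qquad\text{for all }x\in K. \tag{3.2}$$

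**Proof**

(If): Take $x\in\operatorname{ri}Opt(P)$ and $z\in\operatorname{ri}Opt(D)$, and suppose that $z\notin\operatorname{ri}x^\triangle$. Then $z+L^\perp$ misses $\operatorname{ri}x^\triangle$.

By [15, Theorem 11.2], some linear function $\langle v,\cdot\rangle$ is constant on $z+L^\perp$ and strictly larger on $\operatorname{ri}x^\triangle$. The constant is $0$, since $x^\triangle$ is a cone containing $z$. By (2.1),

$$v\in L,\qquad \langle v,z\rangle=0,\qquad v\in\operatorname{tcone}(x,K)\setminus\tan(x,K).$$

By (3.2), $x+\epsilon v$ is feasible for small $\epsilon>0$, and it is then optimal. As $x\in\operatorname{ri}Opt(P)$, the direction $-v$ is feasible too. Thus $v\in\tan(x,K)$, a contradiction.

(Only if): Let $v\in\operatorname{tcone}(x,K)$ lie in neither $\operatorname{dir}(x,K)$ nor $\tan(x,K)$. Then neither $v$ nor $-v$ is a feasible direction. A convex set has the same interior as its closure, so $v$ is on the boundary of $(x^\triangle)^*$. Hence $\langle v,z\rangle=0$ for some nonzero $z\in x^\triangle$.

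Take $e\in\operatorname{int}K$ and $L=\operatorname{lin}\{e,v\}$. Then $L^\perp\cap K^*=\{0\}$ and $L\cap z^\perp=\mathbb Rv$. By Proposition 2.3, the instance $(x,z,L)$ is regular and $Opt(P)=\{x\}$. All of $Opt(D)$ is orthogonal to $v$, whereas $v$ is positive on $\operatorname{ri}x^\triangle$. So no optimal pair is primal strictly complementary. □

**Lemma 3.3** *Suppose that $K^*$ satisfies (3.2). Then*

*(1) If $H$ is a wide face of $K$, every nonzero $x\in\operatorname{rb}H$ is pinned to $H$.*

*(2) $K$ is facially exposed.*

**Proof**

(1): Let $z\in\operatorname{ri}H^\triangle$, so that $\operatorname{tcone}(z,K^*)=H^*$ and $\tan(z,K^*)=H^\perp$. Choose $w\in H^*\setminus H^\perp$ orthogonal to $x$. For each $u\in H^\perp$, condition (3.2) gives $\epsilon>0$ with $z+\epsilon(w+u)\in K^*$. This point and $z$ both lie in $x^\triangle$. Hence $w+H^\perp\subseteq\operatorname{lin}x^\triangle$, and $x$ is pinned.

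(2): Suppose that $F$ is a non-exposed face, and let $x\in\operatorname{ri}F$. Then $H=F^{\triangle\triangle}$ is wide, $x\in\operatorname{rb}H$, and $x^\triangle=H^\triangle$. This contradicts (1). □

**Corollary 3.4** *The following are equivalent.*

*(1) $K$ is a Goldman–Tucker cone.*

*(2) Both $K$ and $K^*$ satisfy (3.2).*

*(3) $K$ satisfies (3.2) and is facially exposed.*

**Proof** Theorem 3.2 and its dual give (1)⇒(2). Lemma 3.3 gives (2)⇒(3). Theorem 3.2 and the comment after Definition 3.1 give (3)⇒(1). □

**Example 3.5** Polyhedral cones satisfy (3), because their cones of feasible directions are closed. Round cones satisfy it too. At a nonzero boundary point the tangent cone is a halfspace, whose interior consists of feasible directions and whose boundary is the tangent space. □

### 3.2 The facial structure of a Goldman–Tucker cone

No tameness is assumed in this subsection.

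**Theorem 3.6 (Countability)**

*(1) If $K^*$ satisfies (3.2), then $K$ has only countably many faces of dimension at least 2.*

*Suppose that $K$ is a Goldman–Tucker cone. Then*

*(2) Only countably many extreme rays $F$ of $K$ have $\dim F^\triangle\ge2$. In particular, every wide face has only countably many extreme rays.*

*(3) If $K$ has finitely many vertices, then it is polyhedral or round.*

**Proof**

(1): Fix $2\le k<n$. By Lemma 3.3, the relative boundary of every $k$-dimensional face consists of points whose tangent space has dimension at most $k-1$. By Proposition 2.1, these relative boundaries all lie in one Borel set of $\sigma$-finite $(k-1)$-dimensional Hausdorff measure. Let $\mu$ be a finite Borel measure on this set, with the same null sets as the Hausdorff measure.

For a $k$-dimensional face $H$ put

$$\delta(H)=\inf\{\,\mu(\operatorname{rb}H\setminus E)\mid E\text{ is a face of }H,\ E\ne H\,\}.$$

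Each set $\operatorname{rb}H\setminus E$ is nonempty and open in $\operatorname{rb}H$, so it has positive measure. Two distinct proper faces of $H$ meet in a null set, so at most one of them carries more than half of $\mu(\operatorname{rb}H)$. Therefore $\delta(H)>0$.

If $H'$ is another $k$-dimensional face, then $H\cap H'$ is a proper face of $H$. The indicator functions of $\operatorname{rb}H$ and $\operatorname{rb}H'$ are thus at distance at least $\delta(H)$ in $L^1(\mu)$. So these indicator functions form a discrete subset of a separable metric space, and there are only countably many.

(2): Both $K$ and $K^*$ are facially exposed. If $\dim F^\triangle\ge2$, choose nonzero $z^1,z^2\in\operatorname{rb}F^\triangle$ with $z^1+z^2\in\operatorname{ri}F^\triangle$, and put $H_i=(z^i)^\triangle$.

The face $H_i^\triangle$ is the minimal face containing $z^i$, so it differs from $F^\triangle$. Hence $H_i\supsetneq F$, and $H_i$ is wide. Moreover,

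$$H_1\cap H_2=(z^1+z^2)^\triangle=F .$$

The first claim now follows from (1). The second follows because an extreme ray of a wide face $H$ is pinned to $H$, so its complementary face strictly contains $H^\triangle$.

(3): Suppose that $K$ is not round. Then $K$ has a wide face: if $J$ is a wide face of $K^*$, then $J^\triangle$ is either wide or a ray to which the construction in (2) applies.

Let $H$ be a minimal wide face. Its relative boundary is a union of extreme rays, and by (2) there are only countably many. Hence $\dim H=2$. By Lemma 3.3, both extreme rays of any 2-dimensional face are vertices. In particular, vertices exist. Let $P$ be the cone they generate.

Let $x$ span a vertex. By (3.2), the cone $K+\mathbb Rx$ is closed, and its lineality space is $\mathbb Rx$. It is therefore generated by its 2-dimensional faces. Each such face $E$ equals $(E\cap K)+\mathbb Rx$, where $E\cap K$ is a 2-dimensional face of $K$, and so $E\cap K\subseteq P$. Thus $K\subseteq P+\mathbb Rx$, and Proposition 2.2 gives $K=P$. □

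### 3.3 Generic constraint operators

The instances built in the proof of Theorem 3.2 use a subspace in special position. We now show that over tame cones the failure can be made to survive perturbations of $A$.

**Theorem 3.7 (Dichotomy)** *A tame proper cone $K$ is a Goldman–Tucker cone if and only if it is polyhedral or round.*

*If it is neither, then for each $2\le m\le n-2$ there is a nonempty open set of operators $A:X\to\mathbb R^m$, each of which has a regular instance $(A,b,c)$ with no strictly complementary optimal pair.*

For a nontrivial pair $(x,z)$ put

$$C=\operatorname{tcone}(x,z^\triangle),\qquad D=\operatorname{tcone}(z,x^\triangle). \tag{3.3}$$

We always have $C\subseteq D^*$. Call the pair *defective* if it is not strictly complementary and $C\ne D^*$. The next lemma is proved in Appendix A.

**Lemma 3.8** *Let $(x,z)$ be defective. Then for some $1\le m\le n-1$ there is a nonempty open set of subspaces $L$ of codimension $m$ for which $(x,z,L)$ is regular and has $(x,z)$ as its only optimal pair. If $x\in\operatorname{rb}z^\triangle$ and $z\in\operatorname{rb}x^\triangle$, this holds for every $m$ with*

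$$\dim\tan(x,z^\triangle)<m<n-\dim\tan(z,x^\triangle).$$

**Proof of Theorem 3.7** The vertices of $K$ correspond to the facets of $K^*$, of which there are only countably many. A tame cone therefore has finitely many vertices. The first statement follows from Example 3.5 and the Countability Theorem.

For the second statement, fix $m$. Call a subspace $L$ of codimension $m$ *good* if every regular instance with $\mathcal N(A)=L$ has a strictly complementary optimal pair. We assume that good subspaces are dense, and prove that $K$ is polyhedral or round.

By tameness, the good subspaces contain an open dense set. The assumption is symmetric, so each step below also applies to $K^*$, with $n-m$ in place of $m$.

*Step 1. Let $H$ be a wide face, $x\in H\setminus\{0\}$, and $L$ a good subspace with*

$$L\cap H=\{0\},\qquad L^\perp\cap H^\triangle=\{0\},\qquad (x+L)\cap\operatorname{ri}H=\emptyset .$$

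*Then there is a $w\in L^\perp\cap\operatorname{lin}x^\triangle$ with $w\in H^*\setminus H^\perp$.*

If $L^\perp\cap x^\triangle$ has a nonzero element, take it as $w$. Otherwise choose $z\in\operatorname{ri}H^\triangle$. The instance $(x,z,L)$ is regular, so it has a strictly complementary optimal pair $(x',z')$.

The face $(z')^\triangle$ is the minimal face containing $x'$. Since $x'\in(x+L)\cap H$, this is a proper face of $H$. Hence $z'\notin H^\perp$. Both $z$ and $z'$ lie in $x^\triangle$, so $w=z'-z$ has the required properties.

*Step 2. Let $H$ be wide with $\dim H\le m$, and let $x\in\operatorname{rb}H$ be nonzero. Then $x^\triangle\ne H^\triangle$ and $\dim x^\triangle>n-m$.*

The condition $L^\perp\cap H^\triangle=\{0\}$ holds on a nonempty open set of subspaces, and $L\cap\operatorname{lin}H=\{0\}$ holds generically. So Step 1 applies for some good $L$, and gives $x^\triangle\ne H^\triangle$. If $\dim x^\triangle\le n-m$, we could also require $L^\perp\cap\operatorname{lin}x^\triangle=\{0\}$, contradicting Step 1.

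*Step 3. A wide face $H$ with $\dim H\ge m$ is the closed convex cone generated by its pinned points.*

Let $H_0$ be that cone, and suppose that $H_0\ne H$. Choose $e,u\in\operatorname{lin}H$ such that

- $e$ is positive on $H\setminus\{0\}$.
- $u$ is positive on $H_0\setminus\{0\}$ and negative somewhere on $H$.

Both properties survive small perturbations.

An $m$-dimensional subspace $L^\perp$ meeting $H^\perp$ trivially is a graph

$$L^\perp=\{\,v+\phi(v)\mid v\in V\,\},$$

where $V\subseteq\operatorname{lin}H$ has dimension $m$ and $\phi:V\to H^\perp$ is linear. For a dense set of $V$, a nonempty open set of maps $\phi$ yields a good $L$. As $m\ge2$, after perturbing $e$ and $u$ we may fix such a $V$ containing both.

Let $\pi$ be the orthogonal projection onto $V$. Since $e\in V$, the image $\pi H$ is a proper cone in $V$. It is generated by its boundary, and its smooth boundary points are dense in that boundary. So there is an $x\in H$ with $\langle u,x\rangle<0$ for which $\pi x$ is a smooth boundary point of $\pi H$. Let $v\in V$ be the inner normal there.

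For each of our maps $\phi$, the subspace $L\cap\operatorname{lin}H$ is the kernel of $\pi$ on $\operatorname{lin}H$. Also $\pi(\operatorname{ri}H)$ is the interior of $\pi H$. Hence the hypotheses of Step 1 hold.

The $V$-component of the resulting $w$ is nonzero and supports $\pi H$ at $\pi x$, so it is a positive multiple of $v$. Therefore

$$v+\phi(v)\in\operatorname{lin}x^\triangle .$$

As $\phi$ varies, $\phi(v)$ covers an open subset of $H^\perp$. Thus $\operatorname{lin}x^\triangle\supseteq H^\perp+\mathbb Rv$, and $x$ is pinned to $H$. This contradicts $\langle u,x\rangle<0$.

*Step 4. Both $K$ and $K^*$ have finitely many wide faces.*

By Step 3 and Lemma 2.4, $K$ has finitely many wide faces of dimension at least $m$. Likewise $K^*$ has finitely many of dimension at least $n-m$.

Let $H$ be wide with $\dim H\le m$. By Step 2, each nonzero $x\in\operatorname{rb}H$ lies in a face $J^\triangle\subseteq H$, where $J=x^\triangle$ comes from the second finite list. So $H$ is a sum of faces from a fixed finite list. The same argument applies to $K^*$.

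*Step 5. Let $\mathcal R$ be the finite set of rays of the form $J^\triangle$, with $J$ a wide face of $K^*$. Every wide face $H$ of $K$ is generated by rays in $\mathcal R$.*

We use induction on $\dim H$. By Steps 2 and 3, $H$ is the closed convex cone generated by nonzero points $x$ with $x^\triangle\supsetneq H^\triangle$. For such an $x$, the face $x^\triangle$ is wide, and

$$x\in x^{\triangle\triangle}\subsetneq H.$$

The face $x^{\triangle\triangle}$ is either a ray in $\mathcal R$ or a wide face of smaller dimension. The claim follows, since a finitely generated cone is closed.

*Step 6. Conclusion.*

Suppose that $K$ is not round. By Step 5 and its dual, $\mathcal R$ is nonempty. Let $P$ be the cone generated by $\mathcal R$. Let $x$ span a ray in $\mathcal R$, so that $J=x^\triangle$ is wide, and let $z$ span any extreme ray of $J$.

By the dual of Step 5, $J$ is polyhedral and $z^\triangle$ is wide. By Step 5, $z^\triangle$ is polyhedral and contained in $P$. Hence $(x,z)$ is not strictly complementary, and both tangent spaces in Lemma 3.8 have dimension 1.

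Since $1<m<n-1$ and good subspaces are dense, the pair cannot be defective. So $D^*=C$, which reads

$$J^*\cap z^\perp=z^\triangle+\mathbb Rx\subseteq P+\mathbb Rx .$$

As $z$ varies, the sets on the left cover the boundary of $J^*$. They generate $J^*$, because $\dim J\ge2$. Therefore $K\subseteq J^*\subseteq P+\mathbb Rx$, and Proposition 2.2 gives $K=P$. □

**Remark 3.9** The range of $m$ cannot be enlarged. Suppose that $K$ and $K^*$ are facially exposed and $m=n-1$. If the pair in the (If) part of Theorem 3.2 were not strictly complementary, the vector $v$ found there would span $L$. Then $z\in L^\perp\cap x^\triangle=\{0\}$, so all feasible points would be optimal, and $x\in\operatorname{int}K$. But such a pair is strictly complementary. The case $m=1$ is symmetric. □

### 3.4 A Goldman–Tucker cone of the third kind

Let $\varphi:[-1,1]\to\mathbb R$ agree with $u^2$ at $0$ and at the points $\pm1/i$ $(i=1,2,\dots)$, and be affine between consecutive ones. This function is convex, and $0<\varphi(u)\le4u^2$ for $u\ne0$. Define

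$$B=\Big\{\,(u,s)\in[-1,1]\times\mathbb R^{n-2}_+\ \Big|\ \varphi(u)\le\sum_i s_i\le1\,\Big\},$$

and let $K$ be the cone over $\{1\}\times B$. It is neither polyhedral nor round. We verify (3) of Corollary 3.4, which can be done on $B$.

Near any point other than the origin, $B$ agrees with a polyhedron. At such a point the cone of feasible directions is closed, and the minimal face is exposed.

The origin is exposed by $\sum_i s_i$. Every direction $(u,s)$ with $s\ge0$ and $s\ne0$ is feasible there, because $\varphi(tu)=O(t^2)$. Hence

$$\operatorname{tcone}(0,B)=\{s\ge0\},\qquad \tan(0,B)=\{s=0\},$$

and (3.2) holds.

So $K$ is a Goldman–Tucker cone, and by the Countability Theorem it has infinitely many vertices. Thus neither the finiteness hypothesis in Theorem 3.6 (3) nor the tameness hypothesis in Theorem 3.7 can be dropped.

## 4 Two applications

### 4.1 The standard cones

**Corollary 4.1** *None of the following is a Goldman–Tucker cone. For each of them and each $2\le m\le n-2$, a nonempty open set of operators $A$ admits regular instances without a strictly complementary optimal pair.*

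*(1) A product of two or more tame proper cones, at least one of which is not polyhedral.*

*(2) The semidefinite, copositive and completely positive cones of order at least 3.*

*(3) The cone of nonnegative univariate polynomials of degree at most $2d$, for $d\ge2$.*

**Proof** Each of these cones is tame, is not polyhedral, and has a wide face. □

### 4.2 Planar projections of convex bodies

**Corollary 4.2** *Let $B$ be a compact convex set of dimension at least 2. If all of its two-dimensional projections are facially exposed, then $B$ has only countably many faces of positive dimension. If $B$ is also tame, it has finitely many.*

**Proof** We may assume that $B$ has nonempty interior. Let $K$ be the cone over $\{1\}\times B$, so that $K^*$ consists of the affine functions that are nonnegative on $B$. By (1) of the Countability Theorem, it suffices to verify (3.2) for $K^*$.

Let $z\in K^*$ be nonzero, $H=z^\triangle$, and $w\in H^*\setminus H^\perp$. If $w$ is positive on $H\setminus\{0\}$, it is interior to the tangent cone, hence feasible.

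Otherwise, the image of $B$ under $(z,w)$ has an edge $\{0\}\times[0,a]$ with $a>0$. Its endpoint $(0,0)$ is exposed, so $\alpha z+\beta w\ge0$ on $B$ for some $\alpha$ and some $\beta>0$. Thus $w\in K^*+\mathbb Rz$. □

Feasible sets of semidefinite programs are facially exposed [14]. So if a compact one has infinitely many faces of positive dimension, then one of its planar projections cannot be described by a linear matrix inequality in two variables.

## 5 Sensitivity analysis

Suppose that all of $(A,b,c)$ move along a curve. If the instances without strict complementarity contain a hypersurface, a curve crossing it transversally cannot avoid them by a small perturbation. We determine when this happens.

Let $\mathcal E_m$ be the set of regular instances with $m$ constraints and no strictly complementary optimal pair. It lies in a space of dimension $mn+m+n$.

By Moreau's decomposition [10], $(x,z)\mapsto x-z$ is a homeomorphism from the set of all pairs onto $X$, and we identify the two. The nontrivial pairs form the open set

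$$\Omega=X\setminus(K\cup-K^*),$$

which is connected since $n\ge3$. Let $\mathcal W\subseteq\Omega$ consist of the pairs for which $x^\triangle$ or $z^\triangle$ is wide.

**Theorem 5.1** *Let $K$ be a tame proper cone.*

*(1) Every $\mathcal E_m$ has codimension at least 1. If $\dim\mathcal W<n$, it has codimension at least 2.*

*(2) If $\dim\mathcal W=n$ and $K$ is not polyhedral, then some $\mathcal E_m$ has codimension exactly 1.*

**Proof** We use the map

$$(A,y,x,z)\mapsto(A,\,Ax,\,z+A^*y). \tag{5.4}$$

(1): If a regular instance has the optimal solution $0$ on one side, then any Slater point of the other side is strictly complementary to it. So $\mathcal E_m$ is covered by the images under (5.4) of nontrivial pairs with $x\in\operatorname{rb}z^\triangle$ or $z\in\operatorname{rb}x^\triangle$. Comparing fibers over $z$ in the first case, and over $x$ in the second, shows that these pairs have dimension at most $\dim\mathcal W-1$.

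(2): Suppose that every $\mathcal E_m$ has codimension at least 2. We show that $K$ is polyhedral.

The map (5.4) is injective where $(x,z)$ is the only optimal pair. By Lemma 3.8, the defective pairs therefore have dimension at most $n-2$. Comparing the lineality spaces of $C$ and $D^*$ in (3.3) gives the following:

$$\text{if }(x,z)\in\Omega\text{ is not defective and }x\in\operatorname{rb}z^\triangle,\text{ then }x\text{ is pinned to }z^\triangle. \tag{5.5}$$

Call $H-J$ a *tile* if $H$ and $J$ are orthogonal faces of $K$ and $K^*$ with $\dim H+\dim J=n$. For example, $K$ and $-K^*$ are tiles. Tiles are closed, convex and full-dimensional, and their interiors are disjoint. Hence there are countably many, and by tameness finitely many.

*The tiles cover $\mathcal W$ up to a set of dimension less than $n$.* Fix $k\ge2$, and consider the nonzero $z$ with $\dim z^\triangle=k$. Those for which the defective pairs $(x,z)$ fill a $(k-1)$-dimensional part of $\operatorname{rb}z^\triangle$ form a set of dimension at most $n-k-1$. The pairs over this set can be discarded.

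For every other $z$, by (5.5), the pinned points are dense in $\operatorname{rb}z^\triangle$. By Lemma 2.4, only finitely many faces $H=z^\triangle$ arise. For each of them, $H-H^\triangle$ is a tile or has dimension less than $n$. Pairs with $x^\triangle$ wide are handled symmetrically.

Since $\dim\mathcal W=n$, there is a tile other than $K$ and $-K^*$.

*The boundary of such a tile $H-J$ is covered by other tiles, up to dimension $n-2$.* By symmetry, consider the part $\operatorname{rb}H-J$, and let $k=\dim H$. If $k=1$, this part lies in $-K^*$. Let $k\ge2$.

For all $x\in\operatorname{rb}H$ outside a set of dimension at most $k-2$, some pair $(x,z)$ with $z\in\operatorname{ri}J$ is nontrivial and not defective. For these $x$, (5.5) gives

$$\dim x^\triangle\ge n-k+1>\dim J .$$

The pairs $(x,z')$ with $0\ne z'\in x^\triangle$ thus lie in $\mathcal W$. By the previous claim, after discarding another set of $x$ of dimension at most $k-2$, a dense set of $z'\in x^\triangle$ has $x-z'$ in a tile different from $H-J$. The union of those tiles is closed, so it contains $x-J$.

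*The tiles cover $X$.* If two tiles meet in a set of dimension $n-1$, the relative interior of that set is interior to their union. So within $\Omega$, the boundary of the union of all tiles has dimension at most $n-2$. It does not disconnect $\Omega$, and the union has interior points in $\Omega$. Hence the union contains $\Omega$, and so equals $X$.

Finally, separate $K$ from each other tile by a hyperplane. A point lying strictly on the side of $K$ of all these hyperplanes is in no other tile, so it is in $K$. Thus $K$ is an intersection of finitely many halfspaces. □

## 6 Literature

**For Section 2** The notation, formulas (2.1), and the description of optimal sets by complementary faces follow Pataki [11]. Proposition 2.1 is due to Anderson and Klee [2].

**For Section 3** A semidefinite program without a strictly complementary pair was given by Alizadeh, Haeberly and Overton [1]. Wei and Wolkowicz [18] generate such programs with a prescribed complementarity gap. Peña and Roshchina [13] extend the Goldman–Tucker partition to products of cones by allowing more classes of indices. Chua and Tunçel [5] study how strict complementarity behaves when the representation of a convex set is changed.

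The closest earlier result known to us is by de Carli Silva and Tunçel [4]. For one fixed feasible set, they relate strict complementarity for a large class of objective functions to facial exposedness of the polar; see also Weis [19]. Theorem 3.2 is in the same spirit, but concerns all feasible sets over a cone at once. Condition (3.2) weakens the closedness of all cones of feasible directions, which characterizes polyhedral cones [17]. We know of no earlier form of Theorems 3.6 and 3.7.

**For Section 4** Corollary 4.2 is modeled on Klee's characterizations of polyhedra by their projections and sections [9].

**For Section 5** Strict complementarity is generic for semidefinite programs [1] and for general cone programs [12, 7]. Bolte, Daniilidis and Lewis [3] treat the semialgebraic case. The first sentence of Theorem 5.1 (1) is a form of these results. The rest of that theorem decides when the exceptional set has the largest dimension they allow.

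## A Proof of Lemma 3.8

It is enough to find one subspace $L$ of the required codimension with

$$L\cap C=\{0\},\qquad L^\perp\cap D=\{0\}. \tag{A.6}$$

These conditions are open, since $C$ and $D$ are closed cones. By Proposition 2.3, they imply that the instance is regular and that $(x,z)$ is its only optimal pair.

Let $S$ and $T$ be the lineality spaces of $C$ and $D$, of dimensions $p$ and $q$. From $C\subseteq D^*$ we get $S\perp D$ and $T\perp C$. Every $w\in\operatorname{ri}C^*$ vanishes on $S$ and is positive on $C\setminus S$, and likewise for $D$. As the pair is not strictly complementary, $C$ and $D$ are not both subspaces.

**Case 1: one of them is a subspace.** By symmetry, let it be $C$. Take $v\in\operatorname{ri}D^*$. It is positive somewhere on $D$, so $v\notin C$. Let $L$ be a complement of $C$ containing $v$. Then

$$L^\perp\cap D\subseteq L^\perp\cap T\subseteq(L+C)^\perp=\{0\},$$

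and (A.6) holds with $m=\dim C$.

**Case 2: neither is a subspace.** This is the case $x\in\operatorname{rb}z^\triangle$, $z\in\operatorname{rb}x^\triangle$.

On $D^*\times C^*$ the inner product takes a negative value, since $D^*\not\subseteq C$. It also takes a positive value, since $C\setminus S$ is a nonempty subset of $D^*$. By continuity and connectedness, there are

$$v\in\operatorname{ri}D^*,\qquad w\in\operatorname{ri}C^*,\qquad \langle v,w\rangle=0 .$$

As in Case 1, $v\notin S$ and $w\notin T$.

Consider the $(n-2)$-dimensional space $w^\perp/\mathbb Rv$. The subspace $S$ embeds in it. The elements of $T$ define a $q$-dimensional space of linear functions on it, all vanishing on $S$. Hence $p+q\le n-2$, so the range $p<m<n-q$ is nonempty.

For $m$ in this range, a generic subspace of dimension $n-m-1$ of the quotient meets $S$ trivially, and no nonzero element of $T$ vanishes on it. Let $L$ be its preimage. Then $L$ has codimension $m$ and $v\in L\subseteq w^\perp$. Therefore

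$$L\cap C\subseteq L\cap S=\{0\},\qquad L^\perp\cap D\subseteq L^\perp\cap T=\{0\},$$

which is (A.6). □
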